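\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist{leftmargin=*}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sel}{\textup{\texttt{SELECTwK}}}
\newcommand{\ALG}{\textup{\texttt{ALG}}}
\newcommand{\regret}{\textup{\texttt{Regret}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Constant Satisficing Regret\\ in Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit satisficing regret in bandits with knapsacks (BwK). \citet{FMZ26} showed that their template \sel{} turns any BwK oracle with sub-linear expected regret into an algorithm with constant satisficing regret, provided the threshold lies below the optimal reward. Their proof relies on LP duality and on a high-probability guarantee that no resource runs out. We prove the theorem, for the same algorithm and under the same oracle condition, without either. The regret of a candidate policy becomes nonnegative once we add to it the number of confidence bounds that fail in its round, so Markov's inequality applies directly. The time lost to depletion is, on every sample path, at most a constant multiple of the time allotted to exploration. The resulting bound is smaller than the original by a factor of the oracle's regret constant. One further estimate gives the two companion theorems, on unattainable thresholds and on oracles with a strong regret guarantee.
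\end{abstract}

\section{Introduction}

In bandits with knapsacks (BwK), every pull of an arm earns a random reward and uses up random amounts of several limited resources \citep{BKS18}. The usual goal is to earn as much as possible. A \emph{satisficing} learner, in the sense of \citet{Simon56}, instead wants its mean reward to reach a threshold $S$ at every time step. Its \emph{satisficing regret} is the expected sum of its shortfalls below $S$.

\citet{FMZ26} introduced this problem and the template \sel{}. The template works in rounds of growing length. In each round it runs a BwK oracle, forms a candidate policy from the oracle's trajectory, and plays the candidate until a confidence test rejects it. Suppose that there are $d$ resources, that the oracle has expected regret at most $C_1t^\alpha\log^\beta t$ over $t$ steps, and that the optimal reward exceeds $S$ by $\Delta>0$. Their main theorem bounds the satisficing regret, uniformly in the horizon, by
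\begin{equation}\label{eq:old}
C_1^{\frac{2-\alpha}{1-\alpha}}\,\Delta^{-\frac1{1-\alpha}}\cdot\mathrm{polylog}(C_2d/\Delta),
\end{equation}
where $C_2$ is a constant.

Resource constraints put two obstacles in the way of a proof. First, a policy that overspends can beat the optimal feasible reward. Regret can therefore be negative, and a bound on its expectation does not by itself give a tail bound. Second, random consumption can exhaust a resource early. \citet{FMZ26} handle the first obstacle with strong LP duality and a martingale weighted by the optimal dual variables. They handle the second by showing that all budgets last with probability at least $1-1/T$, where $T$ is the horizon. In this paper, we show that their main theorem needs neither argument.

\subsection{Main Contribution}
We give a new, self-contained analysis of \sel{}. Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm, whose parameters we leave unchanged.
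\begin{itemize}
\item In Section~\ref{sec:analysis}, we prove \eqref{eq:old} with $C_1^{1/(1-\alpha)}$ in place of $C_1^{(2-\alpha)/(1-\alpha)}$. Concentration is used only to bound the expected number $M_i$ of confidence bounds that fail in round $i$. If $M_i=0$, the candidate is feasible and cannot beat the optimal reward. If $M_i\ge1$, it beats the optimal reward by at most $1\le M_i$. Its regret plus $M_i$ is thus always nonnegative, which removes the first obstacle. For the second, we allow depletion to happen and bound its cost deterministically.
\item In Section~\ref{sec:improved}, we derive the other two regret theorems of \citet{FMZ26} from the same lemmas, in one calculation. These two results require the last oracle call to be fitted to the remaining time. The original analysis assumes this implicitly, and we show that both results can fail without it. The main theorem does not require it.
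\item In Section~\ref{sec:example}, we record the improvement for $K$ arms, from $\tilde O(K^{3/2}/\Delta^2)$ to $\tilde O(K/\Delta^2)$ under the standard oracle condition.
\end{itemize}

\subsection{Related Works}
The closest work is \citet{FMZ26}, which contains the only earlier proof of \eqref{eq:old} that we know of. The model, the algorithm and both oracle conditions are theirs. We also reprove and use three of their observations: mixing in the null arm creates slack in the resource constraints (their Lemma~2), a passed test caps the consumption so far (their Lemma~4), and a slightly smaller budget lowers the LP value only slightly (their Proposition~5). The outer scheme, Markov's inequality followed by a geometric sum over rounds, comes from the unconstrained analysis of \citet{FMZ25}. For finitely many arms without constraints, constant satisficing regret is due to \citet{Michel23}; see also \citet{BPR13}.

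Our remaining tools have precedents as well. Shrinking the budget to obtain feasibility appears in \citet{AD14}. Summing the failure probabilities of confidence bounds over all sample sizes is familiar from the analysis of UCB \citep{ACF02}. Sample-path bounds on the time left at depletion are used in online allocation, for example by \citet[Proposition~2]{BLM20}. What we add is the observation that these elementary facts suffice, so that the duality argument and the no-depletion argument can be dropped.

\section{Problem Formulation}\label{sec:model}

\subsection{Notations}
Write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The relation $f\lesssim g$ means that $f$ is at most $g$ times a constant depending only on the parameters $\alpha,\beta,b$ introduced below. The symbol $\tilde O$ hides logarithmic factors.

Our only concentration tool is the Hoeffding--Azuma inequality \citep{Hoeffding63,Azuma67}. If $V_1,\dots,V_n\in[0,1]$ are adapted to a filtration and $\mu_s$ is the conditional mean of $V_s$ given the past, then for $x>0$ and either choice of sign,
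\begin{equation}\label{eq:HA}
\Pr\Big(\pm\frac1n\sum_{s=1}^n(V_s-\mu_s)\ge x\Big)\le e^{-2nx^2}.
\end{equation}

\subsection{Model}
\noindent\textbf{Bandits with Resource Constraints.}
We are given an arm set $\mathcal X$, a horizon $T$ and budgets $\bm B=(B_1,\dots,B_d)$. At step $t$ the learner chooses a \emph{policy} $\pi_t$, that is, a distribution on $\mathcal X$, and pulls an arm drawn from it. It observes a reward and $d$ consumptions, all in $[0,1]$, drawn afresh from an unknown distribution attached to that arm. A policy $\pi$ has mean reward $r(\pi)$ and mean consumptions $c_j(\pi)$, which are linear in $\pi$. The null policy $\bm 1_0$ earns and consumes nothing. Once the total consumption of some resource exceeds its budget, only $\bm 1_0$ may be played.

\begin{assumption}[Linear Budgets]
For some constant $b>0$, every budget satisfies $B_j\ge bT$.
\end{assumption}

\noindent\textbf{Satisficing and Standard Regret.}
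The benchmark is the LP value
\begin{equation}\label{eq:LP}
Z^*=Z^*(T,\bm B)=\sup\{r(\pi): c_j(\pi)\le B_j/T\text{ for all }j\in[d]\}.
\end{equation}
For a threshold $S$, define
\[
\regret_S=\E\sum_{t=1}^T(S-r(\pi_t))^+,\qquad \regret=\E\sum_{t=1}^T(Z^*-r(\pi_t)).
\]
We take $S\ge0$, since otherwise $\regret_S=0$. The \emph{exceeding gap} is $\Delta=Z^*-S$. The instance is \emph{realizable} if $\Delta\ge0$.

\section{The Algorithm \sel}\label{sec:alg}

\subsection{Algorithm Template}
An oracle $\ALG(t,\bm A)$ is an algorithm for the same model with horizon $t$ and budgets $\bm A$. In particular, it consumes at most $A_j+1$ units of resource $j$. We denote its policies by $\tilde\pi_1,\dots,\tilde\pi_t$.

\begin{condition}[Standard Regret Bound]\label{cond:std}
There are $C_1\ge1$, $\alpha\in[1/2,1)$ and $\beta\ge0$ such that, whenever $t\ge2$ and $\min_jA_j\ge bt/2$, the oracle $\ALG(t,\bm A)$ satisfies
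\[
\E\sum_{s=1}^t\big(Z^*(t,\bm A)-r(\tilde\pi_s)\big)\le C_1t^\alpha\log^\beta t .
\]
\end{condition}

Put $q=\max\{\beta,1/2\}$ and $h(n)=\sqrt{\log(8dn)/n}$, which is decreasing for $n\ge1$. The parameters of round $i=1,2,\dots$ are
\[
\gamma_i=2^{-i(1-\alpha)/\alpha},\qquad
t_i=\lceil\gamma_i^{-1/(1-\alpha)}\rceil=\lceil2^{i/\alpha}\rceil,\qquad
T_i=\lceil\gamma_i^{-2}\rceil,\qquad h_i=h(T_i).
\]
Note that $2\le T_i\le t_i$. The algorithm of \citet{FMZ26} performs Step~0 once and Steps~1--3 in each round, until time runs out.

\medskip
\noindent\textbf{Step 0. Reserve.} Set $R=\frac{10\alpha}{1-\alpha}\sqrt{T\log(2dT^2)}$ and $\rho_j=(B_j-R)/T$.

\smallskip
\noindent\textbf{Step 1. Candidate.} Run $\ALG(t_i,t_i\bm\rho)$, and let $\bar\pi_i$ be the average of its $t_i$ policies. The candidate is
\[
\hat\pi_i=(1-w_i)\bar\pi_i+w_i\bm1_0,\qquad w_i=\min\Big\{1,\frac{10h_i}{\min_j\rho_j}\Big\}.
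\]

\noindent\textbf{Step 2. Forced Sampling.} Play $\hat\pi_i$ for $T_i$ steps.

\smallskip
\noindent\textbf{Step 3. Tests.} Let $\hat r_n$ and $\hat c_{j,n}$ be the average reward and consumptions over the first $n$ plays of $\hat\pi_i$. Set $u_n=\sqrt{4\log(n)/n}$ and $v_n=\sqrt{4\log(dn)/n}$. For $n=T_i,T_i+1,\dots$, test whether
\begin{equation}\label{eq:test}
\hat r_n-u_n\ge S\qquad\text{and}\qquad \hat c_{j,n}+v_n\le\rho_j\quad\text{for all }j\in[d].
\end{equation}
If so, play $\hat\pi_i$ once more. If not, start the next round.

\subsection{Conventions}\label{sec:conv}

\noindent\textbf{1. The Last Oracle Call.}
A round may start with only $t<t_i$ steps left. Its oracle call can then be \emph{interrupted} at time $T$, or \emph{shortened} to $\ALG(t,t\bm\rho)$. Our proof of Theorem~\ref{thm:main} covers both options. Theorems~\ref{thm:non} and~\ref{thm:strong} use the shortened call. This agrees with the proof of Proposition~1 in \citet{FMZ26}, where the oracle horizons and the candidate plays are taken to sum to $T$. Appendix~\ref{app:last} shows that these two theorems are false for the interrupted call.

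\smallskip
\noindent\textbf{2. Short Horizons.}
If $R>bT/2$, then $T\lesssim\log(2dT^2)$, and hence $T\lesssim\log(2d)$. Whatever is played, the regret in each theorem below is at most $T\lesssim\min\{\log(2d),\sqrt{T\log(2d)}\}$, which implies the stated bound. From now on we assume $R\le bT/2$, so that $\rho_j\ge b/2$.

\smallskip
\noindent\textbf{3. The Free Run.}
The \emph{free run} is the execution that carries on after a budget $B_j$ is exceeded; each oracle call still obeys its own budgets. It agrees with the actual run up to and including the first step at which some $B_j$ is exceeded.

We draw its randomness in advance. Independently for each $i$, draw a complete run of $\ALG(t_i,t_i\bm\rho)$ and an infinite sequence of plays of the resulting $\hat\pi_i$. (A shortened call uses fresh randomness.) Call $\hat\pi_i$ \emph{rejected} if \eqref{eq:test} fails for some $n\ge T_i$ in this sequence. Let $N$ be the number of rounds that the free run starts, and let $p_i=\Pr(N\ge i)$. The event $\{N\ge i\}$ is independent of the draws for round $i$.

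\section{Regret Analysis}\label{sec:analysis}

Assume Condition~\ref{cond:std}. We first absorb the reserve into the oracle's regret, so that $Z^*$ is the only benchmark. If $\pi$ is feasible in \eqref{eq:LP}, then mixing it with $\bm1_0$, with weight $R/(bT)$ on $\bm1_0$, brings each mean consumption down to at most $\rho_j$. So for $1\le t\le T$,
\begin{equation}\label{eq:shift}
Z^*-Z^*(t,t\bm\rho)\le R/(bT)\lesssim h(T)\le h(t).
\end{equation}
Adding $t$ times this bound to Condition~\ref{cond:std} (the case $t=1$ is trivial), we see that $\ALG(t,t\bm\rho)$ satisfies
\begin{equation}\label{eq:oracle}
\E\sum_{s=1}^t\big(Z^*-r(\tilde\pi_s)\big)\lesssim C_1t^\alpha\log^q(2dt)\qquad(1\le t\le T).
\end{equation}

Now let $M_i$ be the number of false inequalities in the following list for round $i$:
\begin{align}
c_j(\bar\pi_i)&\le\rho_j+3h_i &&(j\in[d]),\label{eq:a}\\
|\hat r_n-r(\hat\pi_i)|&\le u_n &&(n\ge T_i),\label{eq:b}\\
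\hat c_{j,n}&\le c_j(\hat\pi_i)+v_n &&(j\in[d],\ n\ge T_i).\label{eq:c}
\end{align}

\begin{lemma}\label{lem:count}
For every $i$, we have $\E M_i\le T_i^{-5}$. Moreover, if $M_i=0$, then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $c_j(\hat\pi_i)\le\rho_j$ and $\hat c_{j,n}\le\rho_j$ for all $j\in[d]$ and $n\ge T_i$;
\item $r(\hat\pi_i)\le S+4h_i$ whenever $\hat\pi_i$ is rejected.
\end{enumerate}
\end{lemma}

\begin{proof}
The oracle's average realized consumption of resource $j$ is at most $\rho_j+1/t_i\le\rho_j+h_i$. If \eqref{eq:a} fails, this average is more than $2h_i$ below $c_j(\bar\pi_i)$, the average of the conditional means. By \eqref{eq:HA}, this has probability at most $e^{-8t_ih_i^2}\le(dT_i)^{-8}$. Again by \eqref{eq:HA}, an instance of \eqref{eq:b} fails with probability at most $2n^{-8}$, and an instance of \eqref{eq:c} with probability at most $(dn)^{-8}$. Therefore
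\[
\E M_i\le4\sum_{n\ge T_i}n^{-8}\le4T_i^{-5}\sum_{n\ge2}n^{-3}\le T_i^{-5}.
\]

Suppose that $M_i=0$. If $w_i=1$, then $\hat\pi_i=\bm1_0$ and both claims are trivial. Otherwise $w_i\rho_j\ge10h_i$, so \eqref{eq:a} gives $c_j(\hat\pi_i)\le\rho_j-7h_i$. Since $u_n\le v_n\le2h_i$ for $n\ge T_i$, \eqref{eq:c} gives $\hat c_{j,n}+v_n\le\rho_j$. This proves (i) and shows that no resource test fails. A rejection thus requires $\hat r_n-u_n<S$ for some $n$, and then \eqref{eq:b} gives $r(\hat\pi_i)<S+2u_n\le S+4h_i$.
\end{proof}

The next lemma takes the place of the duality argument.

\begin{lemma}\label{lem:key}
There is $\kappa\ge1$, depending only on $\alpha,\beta,b$, such that the following holds with $\varepsilon_i=\kappa C_1\gamma_i(i+\log d)^q$. For every $i$ with $t_i\le T$,
\[
\Delta\cdot\Pr(\hat\pi_i\text{ is rejected})\le\varepsilon_i
\qquad\text{and}\qquad
\E\big(Z^*-r(\hat\pi_i)\big)^+\le\varepsilon_i .
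\]
\end{lemma}

\begin{proof}
Consider
\[
D_i=Z^*-r(\hat\pi_i)+4h_i+M_i .
\]
We claim that $D_i\ge0$ always, and that $D_i\ge\Delta$ if $\hat\pi_i$ is rejected. If $M_i\ge1$, then $D_i\ge Z^*$, which gives both claims. If $M_i=0$, then $\hat\pi_i$ is feasible in \eqref{eq:LP} by Lemma~\ref{lem:count}(i), so $D_i\ge0$, and the second claim is Lemma~\ref{lem:count}(ii).

Both quantities in the lemma are therefore at most $\E D_i$. We have $r(\hat\pi_i)\ge r(\bar\pi_i)-w_i$, $w_i\le20h_i/b$ and $\E M_i\le h_i$. So \eqref{eq:oracle} gives
\[
\E D_i\lesssim C_1t_i^{\alpha-1}\log^q(2dt_i)+h_i\lesssim C_1\gamma_i(i+\log d)^q,
\]
where the last step uses $t_i^{\alpha-1}\le\gamma_i$, $T_i^{-1/2}\le\gamma_i$ and $\log(8dt_i)\lesssim i+\log d$.
\end{proof}

\noindent\textbf{Satisficing Regret in the Realizable Case.}
For $\Delta>0$, write $L=\log(2dC_1/\Delta)$. The following is Theorem~1 of \citet{FMZ26} with one factor of $C_1$ removed. (For $\Delta=0$, the bound \eqref{eq:old} is vacuous.)

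\begin{theorem}\label{thm:main}
Under Condition~\ref{cond:std}, if $\Delta>0$, then for every horizon $T$, \sel{} satisfies
\[
\regret_S\lesssim\Big(\frac{C_1L^q}{\Delta}\Big)^{\frac1{1-\alpha}}.
\]
\end{theorem}

\begin{proof}
Let $U=\sum_{i\le N}(t_i+T_i)$ be the time allotted to oracle calls and forced sampling.

\smallskip
\noindent\textbf{Step 1. Shortfall of the Free Run.}
If $r(\hat\pi_i)<S$, then every test passed by $\hat\pi_i$ falsifies a different instance of \eqref{eq:b}. Such a candidate is therefore played at most $M_i$ times after forced sampling. A step contributes at most $S\le1$, so the total shortfall of the free run is at most $U+\sum_{i\le N}M_i$.

\smallskip
\noindent\textbf{Step 2. Cost of Depletion.}
Whenever the free run has played $\hat\pi_i$ a total of $n$ times, these plays have consumed
\begin{equation}\label{eq:over}
n\,\hat c_{j,n}\le n\rho_j+T_i
\end{equation}
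units of resource $j$. This is trivial for $n\le T_i$. For $n>T_i$, the test after play $n-1$ was passed, so the consumption is at most $(n-1)\rho_j+1$. The oracle call of round $i$ consumes at most $t_i$. Hence the consumption of resource $j$ up to any step $t$ is at most $t\rho_j+U\le tB_j/T+U$. If it exceeds $B_j$, then $T-t<U/b$. So depletion affects at most $U/b$ steps of the actual run. Together with Step~1, this gives
\begin{equation}\label{eq:sum}
\regret_S\le\sum_{i\ge1}p_i\big[(1+1/b)(t_i+T_i)+\E M_i\big]\lesssim\sum_{i\ge1}p_i\,2^{i/\alpha}.
\end{equation}

\noindent\textbf{Step 3. Summing over Rounds.}
Since $\varepsilon_1\ge1/2$ and $\varepsilon_i\to0$, there is a largest index $m$ with $\varepsilon_m>\Delta/8$. Round $i+1$ starts only if round $i$ starts, $t_i\le T$, and $\hat\pi_i$ is rejected. By independence and Lemma~\ref{lem:key}, $p_{i+1}\le p_i/8$ for $i>m$. Thus
\begin{equation}\label{eq:tail}
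p_{m+1+k}\le8^{-k}\qquad(k\ge0).
\end{equation}
As $2\le2^{1/\alpha}\le4$, the last sum in \eqref{eq:sum} is at most $3\cdot2^{(m+1)/\alpha}\le12\gamma_m^{-1/(1-\alpha)}$.

Finally, $\varepsilon_m>\Delta/8$ says that $1/\gamma_m<8\kappa C_1(m+\log d)^q/\Delta$. Taking logarithms gives $m+\log d\lesssim L+\log(m+\log d)$. Consequently
\begin{equation}\label{eq:m}
m+\log d\lesssim L\qquad\text{and}\qquad1/\gamma_m\lesssim C_1L^q/\Delta,
\end{equation}
and the theorem follows.
\end{proof}

\begin{remark}[Comparison with the Original Proof]
The proof in \citet{FMZ26} uses four lemmas and five propositions. Their Lemma~1 (strong duality, a bound on the dual optimum, and a martingale variance estimate) is replaced by the inequality $D_i\ge0$. Their Propositions~1 and~2 (no depletion with high probability) are replaced by the deterministic Step~2, so nothing is conditioned on a global event. Inequality~\eqref{eq:oracle} removes their second gap $Z^*(T,T\bm\rho)-S$ and the case distinction between $T$ and $\Delta$. The factor $C_1$ is saved in Step~1, by charging forced sampling no more than its length.
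\end{remark}

\noindent\textbf{Standard Regret in the Non-Realizable Case.}
The next result is Theorem~2 of \citet{FMZ26}. We prove it together with Theorem~\ref{thm:strong}.

\begin{theorem}\label{thm:non}
Under Condition~\ref{cond:std}, if $\Delta<0$, then \sel{} with a shortened last call satisfies $\regret\lesssim C_1T^\alpha\log^q(2dT)$.
\end{theorem}

\section{Improved Regret Bound}\label{sec:improved}

\subsection{Strong Regret Condition}
Theorem~\ref{thm:main} charges every oracle step in full. The second condition of \citet{FMZ26} allows a smaller charge, because it does not let good steps offset bad ones.

\begin{condition}[Strong Regret Bound]\label{cond:strong}
Condition~\ref{cond:std} holds with each summand $Z^*(t,\bm A)-r(\tilde\pi_s)$ replaced by its positive part.
\end{condition}

This implies Condition~\ref{cond:std}. By \eqref{eq:shift}, it also implies \eqref{eq:oracle} with each summand replaced by its positive part.

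\subsection{Regret Analysis under the Strong Regret Condition}
The following is Theorem~3 of \citet{FMZ26}. The first term of the minimum is read as $+\infty$ when $\Delta=0$.

\begin{theorem}\label{thm:strong}
Under Condition~\ref{cond:strong}, if $\Delta\ge0$, then \sel{} with a shortened last call satisfies
\[
\regret_S\lesssim\min\Big\{(C_1L^q)^{\frac1{1-\alpha}}\,\Delta^{-\frac\alpha{1-\alpha}},\ \ C_1T^\alpha\log^q(2dT)\Big\}.
\]
\end{theorem}

At this precision we cannot afford to charge $U/b$ for depletion, and we use the reserve instead. Early rounds are too short to use it up, while late rounds have $M_i=0$ with high probability. This gives the following estimate, proved in Appendix~\ref{app:budget}.

\begin{proposition}\label{prop:budget}
With a shortened last call, the free run exceeds a budget with probability at most $5/T$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:non} and~\ref{thm:strong}]
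Define the loss of a policy as $g(\pi)=Z^*-r(\pi)$ for Theorem~\ref{thm:non}, and as $g(\pi)=(S-r(\pi))^+$ for Theorem~\ref{thm:strong}. In both cases $g(\pi)\le(Z^*-r(\pi))^+\le1$, and $g(\pi)\le0$ if $r(\pi)\ge S$. Any two values of $g$ differ by at most $1$. By Proposition~\ref{prop:budget}, passing to the free run changes the expected total loss by at most $5$.

\smallskip
\noindent\textbf{Step 1. Loss of One Round.}
Let $a_i=C_12^i(i+\log d)^q$, and condition on the history at the start of round $i$. The oracle call runs to the end of its own horizon, which is now fixed and at most $\min\{t_i,T\}$. Its expected loss is $\lesssim a_i$ by \eqref{eq:oracle}, taken with positive parts for Theorem~\ref{thm:strong}.

If the call is shortened, nothing follows it. Otherwise $t_i\le T$, and by Step~1 of the proof of Theorem~\ref{thm:main}, a candidate with $r(\hat\pi_i)<S$ is played at most $M_i$ times after forced sampling. So the plays of $\hat\pi_i$ lose at most $T_i(Z^*-r(\hat\pi_i))^++M_i$. By Lemmas~\ref{lem:count} and~\ref{lem:key}, this has expectation at most $t_i\varepsilon_i+1\lesssim a_i$, since $t_i\gamma_i\le2^{i+1}$. The expected total loss is therefore $\lesssim\sum_ip_ia_i$.

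\smallskip
\noindent\textbf{Step 2. Summing over Rounds.}
We have $p_i=0$ unless $2^{(i-1)/\alpha}\le T$, so $\sum_ip_ia_i\lesssim C_1T^\alpha\log^q(2dT)$. This proves Theorem~\ref{thm:non} and the second bound of Theorem~\ref{thm:strong}. If $\Delta>0$, we combine \eqref{eq:tail} with $\sum_{i\le m+1}a_i\le2a_{m+1}$ and $a_{m+1+k}\le2^k(1+k)^qa_{m+1}$ to get
\[
\sum_ip_ia_i\lesssim a_{m+1}\lesssim C_1\gamma_m^{-\alpha/(1-\alpha)}(m+\log d)^q .
\]
The first bound of Theorem~\ref{thm:strong} now follows from \eqref{eq:m}.
\end{proof}

\section{Example}\label{sec:example}
Consider $K$ arms, with $d$ and $b$ fixed, and an oracle with expected standard regret $O(\sqrt{Kt}\log^\beta(Kt))$. Condition~\ref{cond:std} then holds with $\alpha=1/2$ and $C_1=O(\sqrt K\log^\beta(2K))$, so Theorem~\ref{thm:main} gives the following.

\begin{corollary}
With such an oracle, if $\Delta>0$, then \sel{} satisfies $\regret_S\le\dfrac K{\Delta^2}\cdot\mathrm{polylog}(2K/\Delta)$.
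\end{corollary}

For the same oracle rate, Corollary~3 of \citet{FMZ26} has $K^{3/2}$ in place of $K$.

\section{Conclusion}
We have proved that \sel{} has constant satisficing regret using one first-moment bound on the number of failed confidence bounds, one application of Markov's inequality, and a deterministic bound on the time lost to depletion. The null-arm mixture that lets a candidate pass the resource tests also keeps its reward below the LP value, and this is why no dual variables are needed. We have not addressed whether the exponent $1/(1-\alpha)$ is necessary when only Condition~\ref{cond:std} is assumed.

\appendix

\section{Proof of Proposition~\ref{prop:budget}}\label{app:budget}
We may assume $T\ge2$. Put $\theta=T^{1/4}$ and $\ell=\log(2dT^2)\ge1$. For a resource $j$, define the \emph{excess} of a block of $n$ steps as its consumption minus $n\rho_j$. Since $B_j=T\rho_j+R$, it suffices to bound the total excess by $R$ for every $j$. A completed round $i$ takes at least $2^i+2$ steps, so $N\le\log_2T\le4\theta$.

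Each oracle call runs to the end of its own horizon, so its excess is at most $1$. By \eqref{eq:over}, each candidate with $T_i\le\theta$ has excess at most $\theta$. Together these contribute at most $4\theta(1+\theta)\le8\sqrt T$.

By Lemma~\ref{lem:count}, outside an event of probability at most $4\theta\cdot\theta^{-5}=4/T$, we have $M_i=0$ for every $i\le4\theta$ with $T_i>\theta$. By Lemma~\ref{lem:count}(i), each of these candidates satisfies $c_j(\hat\pi_i)\le\rho_j$ for all $j$, and has excess at most $0$ if it completes forced sampling.

At most one candidate has its forced sampling cut off by the horizon. When it is formed, we know that this will happen and how many times it will be played. Apply \eqref{eq:HA} conditionally at that time. The probability that this candidate satisfies $c_j(\hat\pi_i)\le\rho_j$ for all $j$, yet has excess above $\sqrt{T\ell}$ for some $j$, is at most $de^{-2\ell}\le1/T$.

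So with probability at least $1-5/T$, the total excess of every resource is at most $8\sqrt T+\sqrt{T\ell}\le R$. \qed

\section{Why the Last Call Is Shortened in Theorems~\ref{thm:non} and~\ref{thm:strong}}\label{app:last}
Take one resource with budget $T/2$, and two non-null arms with deterministic reward $1/2$. Arm~1 always consumes one unit and arm~2 consumes nothing, so $Z^*=1/2$. Let $\ALG(t,A)$ pull arm~1 for its first $\min\{t,\lfloor A\rfloor\}$ steps and arm~2 afterwards. It satisfies Condition~\ref{cond:strong} with $C_1=1$, $\alpha=1/2$ and $\beta=0$, and then $t_i=T_i=4^i$. For $S\ge1/2$, every candidate fails its first test, so round $i$ lasts $2\cdot4^i$ steps.

Let $T=T'+4^k/2$, where $T'=\sum_{i<k}2\cdot4^i$, and let $k\to\infty$. Then $\rho\to1/2$ and $\sum_{i<k}4^iw_i=o(4^k)$. The consumption in the first $k-1$ rounds of the free run has mean $T'/2-o(4^k)$ and variance $O(4^k)$. With probability tending to one, round $k$ therefore starts with $(1/4+o(1))4^k$ units and $4^k/2$ steps left.

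The unshortened call $\ALG(4^k,4^k\rho)$ attempts $(1/2-o(1))4^k$ consecutive pulls of arm~1. It exceeds the budget with $(1/4-o(1))4^k=\Omega(T)$ steps left, and these steps earn nothing. No step earns more than $Z^*$. Hence $\regret_S=\Omega(T)$ for $S=1/2$, and $\regret=\Omega(T)$ for $S=1$.

\end{document}
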